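# A Short Proof of the Characterization of Proper Decision Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision market pays experts for forecasts that also determine which action is taken. Chen, Kash, Ruberry and Shnayder described the markets that reward honest forecasts in terms of a convex function and its subgradients. We give a short, self-contained proof of this characterization in their setting: finitely many actions and outcomes, regular scores, and a decision rule with full support. One inequality along a line segment shows both that the function is convex and that, when scores are continuous in the forecast, its slope does not depend on the probabilities of the actions. No derivative is taken, so continuity replaces the original differentiability assumption. We also correct one point. The matrix representing the slope can vary with the action probabilities by a constant in each row, which adds a zero-mean lottery to the score. If the original formula is read as excluding these lotteries, its converse is false.

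## 1 Introduction

A decision maker who acts on forecasts learns only whether the forecast for the chosen action was any good. Experts who are paid for accuracy may therefore care which action is chosen, and may shade their forecasts to influence it.

Suppose, for example, that a clinic must choose between text and telephone reminders, and asks how likely patients are to attend under each. It can remove the incentive to steer by choosing at random and dividing each score by the probability of the chosen action. If telephone reminders are chosen with probability $1/5$, their forecast is scored five times as heavily. Chen, Kash, Ruberry and Shnayder [2] introduced this construction for markets. Their main result, Theorem 3 of [2], says that every differentiable rule with good incentives and a full-support decision rule is of a similar kind: it divides a subgradient of one convex function by the probability of the action.

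For a fixed distribution over actions, this is the classical description of proper scoring rules. The additional work lies in comparing different distributions. The proof in [2] does so by differentiating the convex function and appealing to uniqueness of its subgradient.

We compare them directly. Say an expert believes that attendance under telephone reminders will be 70%, and is otherwise honest. In a market with good incentives, reporting 61% is worth at least as much as reporting 60%, *even if the two reports are scored under different distributions over actions*. Now let the first report slide down to 60%. If scores are continuous, we find that changing the distribution alone cannot hurt the expert. By symmetry it cannot help either. The inequality behind this comparison also proves convexity, so a single display does the work of the converse.

The statement needs one qualification. The clinic could add a side bet that pays 4 when telephone reminders are chosen and charges 1 otherwise. This changes no expected score. In the formula of [2], such a bet corresponds to writing the same slope as a different matrix. We prove the theorem with this freedom made explicit, show that it is false without it, and determine exactly when the bet can be omitted.

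Section 1.1 credits earlier work, and Sections 2 and 3 fix the notation and the model. Section 4 contains the whole proof. Section 5 shows that the statement is sharp and recovers the correspondence with prediction markets. Section 6 concludes.

### 1.1 Related work

The link between proper scoring rules and convex functions is due to McCarthy [8] and Savage [12], with a general treatment by Gneiting and Raftery [6]. Waggoner [13] studies the infinite subgradients that rules such as the logarithmic score require. Hanson [7] proposed decision markets, Othman and Sandholm [11] formalized their incentive problem, and Chen and Kash [1] characterized the rules that work for a single expert.

Our model and theorem come from [2], as does the choice of convex function and subgradient in the converse. A journal article [3] develops that work further. Our theorem numbers and comments refer only to [2] and its appendices.

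The shortest related argument we know is that of Frongillo and Kash [5, Theorem 2.3], who characterize truthful affine scores and list decision making among their applications. Applied to one action distribution at a time, their argument gives essentially part (i) of Theorem 2 below, and we claim no new idea for that part. Their theorem does not relate the subgradients obtained for different distributions, so a uniqueness argument would still have to follow it. Our simplification is to obtain that relation from the line that proves convexity.

The ingredients of that line are known. The fact that moving a report toward the belief improves its expected score goes back at least to Nau [10]; see also Fissler and Ziegel [4, Proposition 2.5]. Cancelling a step size and then sending it to zero is Minty's device from the theory of monotone operators [9]. We use these with a different action distribution on each side of the inequality.

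Finally, Wang and Pfeiffer [14, Section 3.2] observed that zero-mean lotteries over actions can be added to a decision market without changing expected payoffs. Part (ii) of Theorem 2 shows that, for continuous scores and a given convex function, they are the only freedom left.

## 2 Predictions and Subgradients: Background and Notation

Let $\mathcal A$ and $\mathcal O$ be finite nonempty sets of actions and outcomes, and put $n=|\mathcal A|$. Predictions and beliefs are matrices in $\mathcal P=\Delta(\mathcal O)^n$. Row $a$ is a distribution over outcomes, conditional on action $a$. We write
$$X:Y=\sum_{a,o}X_{a,o}Y_{a,o},$$
with the convention $0\cdot(-\infty)=0$.

A *subgradient* of $G:\mathcal P\to\mathbb R$ at $P$ is a matrix $H$ such that
$$G(P)+H:(Q-P)\le G(Q)\qquad\text{for all }Q\in\mathcal P.$$
Its entries are real, except that $H_{a,o}=-\infty$ is allowed where $P_{a,o}=0$. Thus $H:P$ is finite and $H:(Q-P)=H:Q-H:P$. Infinite entries will arise only when scores are infinite.

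We call the function $Q\mapsto H:(Q-P)$ the *slope* of $H$. Every row of $Q-P$ sums to zero, so adding a constant to a row of $H$ gives another subgradient with the same slope.

## 3 The Market Model

Experts make predictions in turn. A *decision rule* $D:\mathcal P\to\Delta(\mathcal A)$ converts the last prediction into a distribution $d$, from which an action $a$ is drawn. An outcome $o$ is then observed. A *decision scoring rule* $S$ gives each prediction $P$ a score $S_{a,o}(d,P)\in\mathbb R\cup\{-\infty\}$. The expert who made it is paid this score less the score of the previous prediction.

Let $\mathcal D$ be the range of $D$. Only distributions in $\mathcal D$ are ever used, and all statements about $S$ refer to them. We use three conditions.

- $D$ has *full support* if $d_a>0$ for all $d\in\mathcal D$ and all $a$.
- $S$ is *regular* if $S_{a,o}(d,P)$ is finite whenever $P_{a,o}>0$.
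- $S$ is *continuous in $P$* if each map $P\mapsto S_{a,o}(d,P)$ is continuous into $[-\infty,\infty)$.

The last condition holds for every rule that is differentiable in $P$, and also for logarithmic scores. Nothing is assumed about how $S$ varies with $d$.

## 4 Incentives in Decision Markets

We first define properness and recall why full support is the right setting. We then prove the characterization. No outside result is used.

### 4.1 Proper Markets

When the action is drawn from $d$, an expert with belief $Q$ expects prediction $P$ to score
$$V_d(P,Q)=\sum_{a,o}d_a\,Q_{a,o}\,S_{a,o}(d,P).$$
The weights are nonnegative and no score is $+\infty$. Hence, even when some scores are $-\infty$,
$$V_d\big(P,(1-t)Q+tQ'\big)=(1-t)V_d(P,Q)+tV_d(P,Q')\qquad(0<t<1).\tag{1}$$

**Definition 1** ([2]). *A market $(D,S)$ with $S$ regular is* proper *if*
$$V_d(P,Q)\le V_e(Q,Q)\qquad\text{for all }P,Q\in\mathcal P\text{ and }d,e\in\mathcal D.\tag{2}$$
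*It is* strictly proper *if, in addition, the inequality is strict whenever $P\ne Q$.*

### 4.2 Strict Properness and Full Support

The following is Theorem 2 of [2], with a condensed form of its proof. The characterization does not depend on it.

**Theorem 1.** *Suppose $|\mathcal O|\ge2$. A decision rule $D$ is part of some strictly proper market if and only if it has full support.*

*Proof.* If $D$ has full support, take the weighted quadratic rule
$$S^*_{a,o}(d,P)=\frac1{d_a}\Big(2P_{a,o}-\sum_{o'}P_{a,o'}^2\Big).\tag{3}$$
Its expected score is $Q:Q-(Q-P):(Q-P)$ for every $d$, so the market is strictly proper.

If instead $d_k=0$ for some $d\in\mathcal D$, choose $P\neq Q$ that differ only in row $k$. Since $V_d$ ignores row $k$ of the belief, strict properness would give the contradiction
$$V_d(P,P)=V_d(P,Q)<V_d(Q,Q)=V_d(Q,P)<V_d(P,P).\qquad\square$$

### 4.3 The Characterization

**Theorem 2.** *Let $S$ be regular and let $D$ have full support.*

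*(i) The market $(D,S)$ is (strictly) proper if and only if there is a (strictly) convex $G:\mathcal P\to\mathbb R$ such that, for each $d\in\mathcal D$ and $P\in\mathcal P$, some subgradient $H$ of $G$ at $P$ satisfies*
$$S_{a,o}(d,P)=\frac1{nd_a}\big(G(P)-H:P+nH_{a,o}\big)\qquad\text{for all }a,o.\tag{4}$$

*(ii) If the market is proper and $S$ is continuous in $P$, then one slope serves for all $d$. More precisely, in (i) we can take*
$$H_{a,o}=G'_{a,o}(P)+c_a(d,P),$$
*where $G'(P)$ is a subgradient of $G$ at $P$ that does not depend on $d$, and the $c_a(d,P)$ are real numbers with $\sum_a c_a(d,P)=0$.*

*Proof.* **Sufficiency in (i).** Multiply (4) by $d_aQ_{a,o}$ and sum. The entries of $Q$ total $n$, so
$$V_d(P,Q)=G(P)+H:(Q-P)\le G(Q),$$
with equality when $P=Q$. This holds for every $d$, which gives (2). If $G$ is strictly convex and $P\ne Q$, the subgradient inequality for the midpoint gives $V_d(P,Q)\le 2G\big(\tfrac{P+Q}2\big)-G(P)<G(Q)$.

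**Necessity in (i).** Put
$$G(P)=V_d(P,P),\qquad H_{a,o}=d_aS_{a,o}(d,P).$$
The value $G(P)$ is finite by regularity, and is the same for all $d$ by (2) with $Q=P$. Since $H:P=G(P)$, equation (4) is an identity. Since also $H:Q=V_d(P,Q)\le G(Q)$, the matrix $H$ is a subgradient.

Now take any $d,e\in\mathcal D$, and let $R=(1-t)P+tQ$ with $0<t<1$. By (2), $V_d(P,R)\le G(R)=V_e(R,R)$. Expand both ends by (1) and use $V_e(R,P)\le G(P)$ to get
$$\boxed{(1-t)G(P)+t\,V_d(P,Q)\;\le\;G(R)\;\le\;(1-t)G(P)+t\,V_e(R,Q).}\tag{5}$$
We have $V_e(R,Q)\le G(Q)$, strictly so if the market is strictly proper and $P\ne Q$. The right half of (5) therefore shows that $G$ is (strictly) convex.

**Part (ii).** The two ends of (5) give $V_d(P,Q)\le V_e(R,Q)$. Let $t\to0$ and use continuity, then exchange $d$ and $e$. This yields
$$V_d(P,Q)=V_e(P,Q)\qquad\text{for all }P,Q\in\mathcal P\text{ and }d,e\in\mathcal D.\tag{6}$$
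Fix $e$, and let $G'=G'(P)$ be the subgradient defined above for $e$. Then (6) says that $H:Q=G':Q$ for all $Q$, so the slopes agree.

To read off the entries, choose for each $a$ an outcome $o_a$ with $P_{a,o_a}>0$, and put $c_a=H_{a,o_a}-G'_{a,o_a}\in\mathbb R$. The belief $Q$ concentrated on these outcomes gives $\sum_a c_a=0$. Moving the mass in row $a$ to any outcome $o$ then gives $H_{a,o}=G'_{a,o}+c_a$. $\square$

Substituting (ii) into (4) gives the explicit form
$$S_{a,o}(d,P)=\frac1{nd_a}\big(G(P)-G'(P):P+nG'_{a,o}(P)\big)+\frac{c_a(d,P)}{d_a}.\tag{7}$$
The first term is the expression in [2]. The second is a lottery over actions whose mean under $d$ is zero. Conversely, every regular rule of this form with $G$ (strictly) convex is (strictly) proper by (i), because shifting rows preserves subgradients.

Theorem 2 thus gives both directions of Theorem 3 of [2], in the weak and the strict case, including boundary predictions and infinite scores. The representation (4) needs no smoothness, and the independence of the slope from $d$ needs only continuity. The appendix of [2] also asserts that the *matrix* is independent of $d$. We show next that this further assertion fails.

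## 5 Extensions

This section shows that neither the lottery nor the continuity assumption can be removed from part (ii). It then derives the correspondence with prediction markets from (6).

### 5.1 The Lottery Is Needed

Call $S$ *lottery-free* if it can be written as (7) with $c=0$, for some convex $G$ and some subgradients $G'(P)$ that do not depend on $d$.

**Proposition 1.** *Let $D$ have full support.*

*(a) If $D$ is not constant, there is a strictly proper market $(D,S)$ in which $S$ is polynomial in $P$ but not lottery-free.*

*(b) If $(D,S)$ is proper and $S$ is continuous in $P$, then $S$ is lottery-free if and only if $d_a\sum_oP_{a,o}S_{a,o}(d,P)$ is independent of $d$ for every $a$ and $P$.*

*Proof.* For a lottery-free rule, $d_aS_{a,o}(d,P)$ does not depend on $d$. This proves the "only if" part of (b).

For (a), let $S=S^*+1$, with $S^*$ as in (3). Every expected score rises by one, so the market remains strictly proper. However,
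$$d_aS_{a,o}(d,P)=2P_{a,o}-\sum_{o'}P_{a,o'}^2+d_a$$
depends on $d$ for some $a$.

For the "if" part of (b), the constants in the proof of Theorem 2 satisfy $d_aS_{a,o}(d,P)=e_aS_{a,o}(e,P)+c_a$. Averaging over $o$ with weights $P_{a,o}$ gives $c_a=0$. $\square$

The constant in (a) cancels when successive scores are subtracted, but other lotteries do not. An example is $c_a(d,P)=(d_a-1/n)f(P)$ for a nonconstant polynomial $f$.

The step in [2] that overlooks these examples is the appeal to uniqueness of the gradient. The set $\mathcal P$ has empty interior in the space of matrices, so even a smooth $G$ has many subgradient matrices at each point.

### 5.2 Continuity Is Needed

Let $D$ have full support and be nonconstant. Label the actions so that $d_1$ varies over $\mathcal D$, and call one of the outcomes $1$. Consider the strictly convex function
$$G(P)=P:P+\big|P_{1,1}-\tfrac12\big|.$$
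Let $H$ be $2P$ with $\sigma$ added to its $(1,1)$ entry. Here $\sigma$ is the sign of $P_{1,1}-\frac12$ when that number is nonzero, and $\sigma=d_1$ otherwise. Since $0<d_1\le1$, this is a subgradient, and (4) defines a strictly proper market.

When $P_{1,1}=\frac12\ne Q_{1,1}$, the expected score
$$V_d(P,Q)=G(P)+2P:(Q-P)+d_1\big(Q_{1,1}-\tfrac12\big)$$
depends on $d$. No rule of the form (7) has this property.

### 5.3 From Decision Markets to Prediction Markets

Theorem 4 of [2] also follows, again with continuity in place of differentiability.

**Corollary 1.** *Let $(D,S)$ be strictly proper, with $S$ continuous in $P$. There is a strictly proper rule for jointly scoring $n$ prediction markets, one per action, whose expected score equals $V_d(P,Q)$ for every prediction $P$, belief $Q$ and $d\in\mathcal D$.*

*Proof.* Fix $e\in\mathcal D$. When the markets resolve to outcomes $(o_a)_{a\in\mathcal A}$, give $P$ the score $\sum_a e_aS_{a,o_a}(e,P)$. If each $o_a$ is distributed as row $a$ of $Q$, the expected score is $V_e(P,Q)$, which is uniquely maximized at $P=Q$. It equals $V_d(P,Q)$ by (6), whose derivation did not use full support. $\square$

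## 6 Conclusion

The converse in the characterization of proper decision markets comes down to inequality (5). Its right half gives convexity. For continuous scores, its two ends show that the distribution over actions has no effect on any expected score. The proof needs neither a supremum of affine functions, nor differentiability of the convex function, nor a uniqueness theorem for subgradients.

The lotteries in (7) leave the incentives of risk-neutral experts unchanged, but they do change realized payments, and Wang and Pfeiffer [14] use them to move risk between the experts and the decision maker. We have made no claim about worst-case loss. A natural next question is which lottery minimizes it for a given decision rule and convex function.
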